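\documentclass[11pt,notitlepage,tightenlines,nofootinbib,aps,pra]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtcolorbox{result}{colback=white,colframe=gray!25,left=6pt,right=6pt}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Dm}[3]{D_{\max}^{#1,\,#2,#3}}

\begin{document}

\title{A short proof of the tight duality between\\ smooth max-relative entropy and hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The smooth max-relative entropy and the hypothesis testing relative entropy describe complementary families of one-shot tasks, and results are routinely translated from one to the other. The optimal inequalities for this translation were found by Regula, Lami, and Datta, whose derivation combines an auxiliary divergence, semidefinite programming duality, and matrix geometric means. We give a short and elementary proof of their theorem in its original generality: for all finite-dimensional states, for trace and purified distance, and with the same constants. The main step is to minimise $\Tr\rho(\id+W)^{-1}$ over positive operators $W$ subject to one linear constraint. The minimiser yields both a hypothesis test and a smoothed state, and its first-order optimality condition is the operator inequality that the smoothed state has to satisfy. The same argument slightly sharpens one of the bounds when the smoothing is over subnormalised states in purified distance.
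\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

When a source or a channel can be used only finitely many times, the relative entropy no longer determines what can be achieved with it, and its role passes to smooth divergences~\cite{renner}. Two of these account for a large share of one-shot quantum information theory. The \emph{hypothesis testing relative entropy} $D_H^\ve$~\cite{buscemi,wang} arises in coding and distillation, and is an optimisation over measurements. The \emph{smooth max-relative entropy} $D_{\max}^\ve$~\cite{renner,datta} arises in simulation and randomness extraction, and is an optimisation over states. Comparing the two means passing between these two kinds of objects.

Such comparisons, known as weak/strong converse duality, were obtained with increasing precision in~\cite{th,dmhb,dupuis,abjt}. The tight form is the main result of Regula, Lami, and Datta~\cite[Theorem~12]{rld}, and has since been used, for example, in work on the generalised quantum Stein's lemma~\cite{girardi}. Its difficult part asks for a state that is close to $\rho$ and dominated by a prescribed multiple of $\sigma$, given only that no test tells $\rho$ from $\sigma$ too well.

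Two approaches to this problem are relevant here. The proof in~\cite{rld} first uses Lagrange duality to pass from $D_H^{1-\ve}$ to an auxiliary divergence $\widetilde D_{\max}^\ve$ of Datta and Leditzky~\cite{dl}. It then builds the state through a sharpened Datta--Renner lemma~\cite{dr}, which rests on the matrix geometric mean and its monotonicity. A recent extension of that lemma to semifinite von Neumann algebras uses the same construction~\cite{lin}. The other approach, developed for the quantum substate theorem~\cite{jrs,jn} and applied to hypothesis testing by Anshu, Berta, Jain, and Tomamichel~\cite{abjt}, reduces the question to a classical one by a minimax theorem. The bound obtained there misses the tight one by $\log\frac{1}{\ve(1-\ve)}$. The purpose of this paper is to reach the tight bound by a more direct route.

\section{Summary of main results}

We give a self-contained proof of~\cite[Theorem~12]{rld}, restated below as Theorem~\ref{thm:main}. Its central inequality says that, for finite-dimensional states $\rho,\sigma$ and $\ve\in(0,1)$,
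\begin{equation}\label{eq:intro}
D_{\max}^{\sqrt\ve}(\rho\|\sigma)+\log\frac1\ve\;\leq\; D_H^{1-\ve}(\rho\|\sigma),
\end{equation}
with smoothing in either purified or trace distance.

The new ingredient is Lemma~\ref{lem:resolvent}. From a single minimisation it produces a test $M$ and a subnormalised state $\tau$, in such a way that one number, $\Tr M\rho$, both equals the infidelity between $\rho$ and $\tau$ and controls the multiple of $\sigma$ that dominates $\tau$. The definition of $D_H^{1-\ve}$ forces this number below $\ve$, and~\eqref{eq:intro} follows. The lemma needs only the derivative of a matrix inverse and the non-negativity of a variance. No auxiliary divergence, duality or minimax theorem, or matrix mean enters the argument.

The other assertions of the theorem are the reverse inequalities, a stronger bound for commuting states, and tightness. In Section~\ref{sec:bounds} we obtain them directly from the definitions, using familiar arguments. In Section~\ref{sec:refine} we record a small improvement of~\eqref{eq:intro} for subnormalised smoothing in purified distance.

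\section{Smooth divergences}

\subsection{Definitions}

All Hilbert spaces are finite-dimensional and logarithms are binary. The letters $\rho$ and $\sigma$ stand for states, with no assumption on their supports. A \emph{subnormalised state} is an operator $\tau\geq0$ with $\Tr\tau\leq1$, and a \emph{test} is an operator $0\leq M\leq\id$.

For $\ve\in(0,1)$, the \textbf{\emph{hypothesis testing relative entropy}} is
\begin{equation}\label{eq:beta}
D_H^{1-\ve}(\rho\|\sigma)\coloneqq-\log\beta,\qquad
\beta\coloneqq\min\left\{\Tr M\sigma \;\middle|\; 0\leq M\leq\id,\ \Tr M\rho\geq\ve\right\}.
\end{equation}
We keep this meaning of $\beta$ throughout. The test $\ve\id$ shows that $\beta\leq\ve$.

The distance from $\rho$ to a subnormalised state $\tau$ is measured by the \textbf{\emph{generalised trace distance}} or by the \textbf{\emph{purified distance}},
\begin{equation}\label{eq:dist}
T(\rho,\tau)\coloneqq\max_{0\leq M\leq\id}\Tr M(\rho-\tau),\qquad
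P(\rho,\tau)\coloneqq\sqrt{1-F(\rho,\tau)},
\end{equation}
where $\sqrt{F(\rho,\tau)}\coloneqq\|\sqrt\rho\sqrt\tau\|_1=\Tr\sqrt{\sqrt\rho\,\tau\sqrt\rho}$. When $\Tr\tau=1$ we have $T(\rho,\tau)=\frac12\|\rho-\tau\|_1$, and the Fuchs--van de Graaf inequality~\cite{fvdg} gives $T(\rho,\tau)\leq P(\rho,\tau)$.

For $\Delta\in\{T,P\}$ and $\delta\in[0,1)$, the \textbf{\emph{smooth max-relative entropy}} is
\begin{equation}
\Dm{\delta}{\Delta}{=}(\rho\|\sigma)\coloneqq\log\inf\left\{\lambda\geq0\;\middle|\;0\leq\tau\leq\lambda\sigma,\ \Tr\tau=1,\ \Delta(\rho,\tau)\leq\delta\right\},
\end{equation}
with $\inf\emptyset=\infty$. Allowing $\Tr\tau\leq1$ instead defines $\Dm{\delta}{\Delta}{\leq}$, which can only be smaller.

\subsection{Normalised and subnormalised smoothing}

Our constructions naturally give subnormalised states. The missing trace can be restored at no cost. This is known from~\cite[Lemma~1]{rld}, and linear interpolation is enough to see it.

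\begin{result}
\begin{lemma}\label{lem:fill}
Let $\tau$ be a subnormalised state with $\tau\leq\lambda\sigma$, where $\lambda\geq1$. Then some state $\rho'\leq\lambda\sigma$ satisfies $T(\rho,\rho')\leq T(\rho,\tau)$ and $P(\rho,\rho')\leq P(\rho,\tau)$.
\end{lemma}
\end{result}

\begin{proof}
Since $\Tr\tau\leq1\leq\Tr\lambda\sigma$, the segment from $\tau$ to $\lambda\sigma$ contains an operator $\rho'$ of unit trace, and $\tau\leq\rho'\leq\lambda\sigma$. Replacing $\tau$ by $\rho'$ cannot increase $\Tr M(\rho-\tau)$ for any test $M$, and cannot decrease any of the ordered eigenvalues of $\sqrt\rho\,\tau\sqrt\rho$.
\end{proof}

\section{Smoothing with a resolvent}\label{sec:resolvent}

As in~\cite{dr,rld}, we smooth $\rho$ by conjugating it with a contraction $G$, and as in~\cite{rld} we take $G$ to be positive. The difference lies in how $G$ is found. The operator $G\rho G$ with $G=(\id+W)^{-1}$ is, up to a sign, the gradient of the function $W\mapsto\Tr\rho(\id+W)^{-1}$. At a minimum over positive operators, the gradient obeys an operator inequality. Minimising this function therefore gives an upper bound on $G\rho G$ without our having to solve for $G$.

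\begin{result}
\begin{lemma}[Resolvent smoothing]\label{lem:resolvent}
For every state $\rho$ and every positive definite operator $S$, there exist a test $M$ and a subnormalised state $\tau$ such that
\begin{equation}\label{eq:resolvent}
\Tr MS<1,\qquad F(\rho,\tau)=1-\Tr M\rho,\qquad \tau\leq(\Tr M\rho)\,S.
\end{equation}
\end{lemma}
\end{result}

\begin{proof}
Let $W$ minimise $\Tr\rho(\id+W)^{-1}$ over the compact convex set $K\coloneqq\{W\geq0\mid\Tr WS=1\}$, and put
\begin{equation}
G\coloneqq(\id+W)^{-1},\qquad g\coloneqq\Tr G\rho,\qquad M\coloneqq\id-G=WG,\qquad\tau\coloneqq\frac{G\rho G}{g}.
\end{equation}
As $0<G\leq\id$, the operator $M$ is a test with $\Tr M\rho=1-g$, and $\Tr\tau=\Tr G^2\rho/g\leq1$. The operator $W-M=W^2G$ is positive semidefinite and non-zero, so $\Tr MS<\Tr WS=1$. Moreover, $\sqrt\rho\,\tau\sqrt\rho=(\sqrt\rho\,G\sqrt\rho)^2/g$, so $F(\rho,\tau)=g$.

It remains to bound $\tau$. For any $X\in K$, minimality of $W$ gives
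\begin{equation}
0\leq\frac{\mathrm d}{\mathrm dt}\Tr\rho\big(\id+W+t(X-W)\big)^{-1}\Big|_{t=0}=\Tr WG\rho G-\Tr XG\rho G.
\end{equation}
Using $GWG=G-G^2$ and $\Tr G^2\rho\geq g^2$, we obtain
\begin{equation}
\Tr X\tau\;\leq\;\Tr W\tau\;=\;\frac{g-\Tr G^2\rho}{g}\;\leq\;1-g.
\end{equation}
The choice $X=|v\rangle\langle v|/\langle v|S|v\rangle$, for an arbitrary vector $v\neq0$, turns this into $\tau\leq(1-g)S$.
\end{proof}

Several parts of this argument have precedents. The set $K$ is essentially the set of dual variables in the minimax proofs of~\cite{jn,abjt}. There, each $W$ is answered by its own smoothed state, obtained from a projector commuting with $W$, and the minimax theorem is needed to find one state that serves for all $W$. Here the stationarity condition does that job. The objective function is suggested by Alberti's formula $F(\rho,\tau)=\inf_{Y>0}(\Tr\rho Y^{-1})(\Tr\tau Y)$~\cite{alberti}, and resolvents also appear when a fixed observable is optimised over a fidelity ball~\cite[Corollary~3.3]{reybellet}. Neither result is used above. Finally, the evaluation of $F(\rho,G\rho G)$ is the usual calculation behind the gentle measurement lemma (see e.g.~\cite[Lemma~6]{rld}).

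\section{Tight bounds}\label{sec:bounds}

We can now prove the duality theorem. We write $F_2(x,y)\coloneqq\big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\big)^2$ for the binary fidelity.

\begin{result}
\begin{theorem}[{Regula, Lami, and Datta~\cite[Theorem~12]{rld}}]\label{thm:main}
Let $\rho$ and $\sigma$ be finite-dimensional states and let $0<\mu\leq\ve<1$. Then
\begin{align}
\Dm{\sqrt\ve}{T}{=}(\rho\|\sigma)+\log\frac1\ve\leq D_H^{1-\ve}(\rho\|\sigma)
&\leq\Dm{\ve-\mu}{T}{=}(\rho\|\sigma)+\log\frac1\mu,\label{eq:T}\\
\Dm{\sqrt\ve}{P}{=}(\rho\|\sigma)+\log\frac1\ve\leq D_H^{1-\ve}(\rho\|\sigma)
&\leq\Dm{\sqrt{\ve-\mu}}{P}{=}(\rho\|\sigma)+\log\frac{F_2(1-\ve,\ve-\mu)}{\mu^2}\label{eq:P}\\
&\leq\Dm{\sqrt{\ve-\mu}}{P}{=}(\rho\|\sigma)+\log\frac1{\mu^2}.\label{eq:P2}
\end{align}
If $\rho$ and $\sigma$ commute, the first inequality in~\eqref{eq:T} improves to
\begin{equation}\label{eq:cl}
\Dm{\ve}{T}{=}(\rho\|\sigma)+\log\frac1\ve\leq D_H^{1-\ve}(\rho\|\sigma).
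\end{equation}
For every such $\ve$ and $\mu$, each inequality in~\eqref{eq:T}, \eqref{eq:P}, and~\eqref{eq:cl} is an equality for some pair of commuting qubit states. All of the inequalities remain valid for subnormalised smoothing.
\end{theorem}
\end{result}

\begin{proof}
Since $\Dm{\delta}{\Delta}{\leq}\leq\Dm{\delta}{\Delta}{=}$, it is enough to prove the lower bounds on $D_H^{1-\ve}$ for normalised smoothing and the upper bounds for subnormalised smoothing.

\smallskip
\emph{Lower bounds.} These are trivial if $\beta=0$, so assume $\beta>0$ and set $\lambda\coloneqq\ve/\beta\geq1$. Apply Lemma~\ref{lem:resolvent} with $S=\sigma/\beta+\eta\id$, where $\eta>0$. The resulting test has $\Tr M\sigma<\beta$, so it is not feasible in~\eqref{eq:beta}, which means that $\Tr M\rho<\ve$. Hence
\begin{equation}\label{eq:eta}
F(\rho,\tau)\geq1-\ve,\qquad\tau\leq\ve S=\lambda\sigma+\ve\eta\id.
\end{equation}
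The subnormalised states form a compact set and $F$ is continuous, so a limit point as $\eta\to0$ satisfies~\eqref{eq:eta} with $\eta=0$. Lemma~\ref{lem:fill} then gives a state $\rho'\leq\lambda\sigma$ with $T(\rho,\rho')\leq P(\rho,\rho')\leq\sqrt\ve$. As $\log\lambda=D_H^{1-\ve}(\rho\|\sigma)-\log\frac1\ve$, this proves the first inequalities in~\eqref{eq:T} and~\eqref{eq:P}.

If $\rho$ and $\sigma$ commute, let $\Pi$ project onto the strictly positive part of $\rho-\lambda\sigma$, and let $r\coloneqq\Tr\Pi\rho$. Were $r\geq\ve$, the test $M=\ve\Pi/r$ would be feasible in~\eqref{eq:beta} with $\Tr M\sigma<\ve/\lambda=\beta$, which is impossible. Thus $\tau\coloneqq(\id-\Pi)\rho\leq\lambda\sigma$ satisfies $T(\rho,\tau)=r<\ve$, and Lemma~\ref{lem:fill} gives~\eqref{eq:cl}.

\smallskip
\emph{Upper bounds.} Take an optimal test $M$ in~\eqref{eq:beta}, scaled down if necessary so that $\Tr M\rho=\ve$. Any subnormalised state $\tau\leq\gamma\sigma$ satisfies $\Tr M\tau\leq\gamma\beta$. Whenever $\Tr M\tau>0$, this reads
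\begin{equation}\label{eq:upper}
D_H^{1-\ve}(\rho\|\sigma)\leq\log\gamma+\log\frac1{\Tr M\tau},
\end{equation}
so we only need to bound $\Tr M\tau$ from below on each smoothing ball. If $T(\rho,\tau)\leq\ve-\mu$, then $\Tr M\tau\geq\mu$ by~\eqref{eq:dist}, which completes~\eqref{eq:T}.

Suppose instead that $P(\rho,\tau)\leq\sqrt{\ve-\mu}$. Define $a,b,c\in[0,\frac\pi2]$ by $\sin^2a=\ve$, $\sin^2b=\ve-\mu$, and $\sin^2c=\Tr M\tau$. By the triangle inequality, the bound $\|AB\|_1\leq\|A\|_2\|B\|_2$, and $\Tr\tau\leq1$,
\begin{equation}
\begin{aligned}
\cos b\leq\|\sqrt\rho\sqrt\tau\|_1
&\leq\|\sqrt\rho\,M\sqrt\tau\|_1+\|\sqrt\rho\,(\id-M)\sqrt\tau\|_1\\
&\leq\sin a\sin c+\cos a\cos c=\cos(a-c).
\end{aligned}
\end{equation}
Therefore $c\geq a-b>0$. Since $\sin(a-b)\sin(a+b)=\sin^2a-\sin^2b=\mu$, we get
\begin{equation}
\Tr M\tau\geq\sin^2(a-b)=\frac{\mu^2}{\sin^2(a+b)}=\frac{\mu^2}{F_2(1-\ve,\ve-\mu)}\geq\mu^2,
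\end{equation}
which completes~\eqref{eq:P} and~\eqref{eq:P2}.

\smallskip
\emph{Tightness.} The normalised smooth max-relative entropy vanishes whenever $\sigma$ lies in the smoothing ball. For $\rho=\sigma$ we have $\beta=\ve$, so all three lower bounds are equalities. For the upper bounds, take $\rho=\operatorname{diag}(\ve,1-\ve)$ and $\sigma=\operatorname{diag}(y,1-y)$. The test $\operatorname{diag}(1,0)$ shows that $D_H^{1-\ve}(\rho\|\sigma)\geq\log\frac1y$. If $y=\mu$, then $T(\rho,\sigma)=\ve-\mu$, and the right-hand side of~\eqref{eq:T} equals $\log\frac1y$. If $y=\sin^2(a-b)$, then $\sqrt{F(\rho,\sigma)}=\cos b$, that is, $P(\rho,\sigma)=\sqrt{\ve-\mu}$, and the right-hand side of~\eqref{eq:P} equals $\log\frac1y$.
\end{proof}

Let us compare this with the original derivation. For the lower bounds, Lemma~\ref{lem:resolvent} takes the place of both stages of the argument in~\cite{rld}: the comparison of $D_H^{1-\ve}$ with $\widetilde D_{\max}^\ve$ (Theorem~4 and Lemma~7 there), and the passage from $\widetilde D_{\max}^\ve$ to a smoothed state (Theorem~5 and Corollary~8). Those results are of interest in their own right, but Theorem~\ref{thm:main} does not depend on them.

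For the upper bounds we claim no new idea. The one in~\eqref{eq:T} goes back to~\cite[Theorem~11]{dmhb}. The one in~\eqref{eq:P} comes from the measurement argument of~\cite[Theorem~4]{abjt}, with the binary problem solved exactly by means of angles as in~\cite[Lemma~7]{jn}. This avoids the purifications and the optimisation over an intermediate error parameter used in~\cite{rld}. Since two-outcome distributions already saturate~\eqref{eq:P}, the pure-state formulas of~\cite[Lemma~11]{rld} are not needed either.

\section{A consequence for subnormalised smoothing}\label{sec:refine}

In Lemma~\ref{lem:resolvent} we estimated the test $M=W(\id+W)^{-1}$ simply by $W$. Jensen's inequality does slightly better, and gives the following refinement of the subnormalised form of the first inequality in~\eqref{eq:P}.

\begin{result}
\begin{proposition}\label{prop:refine}
For finite-dimensional states $\rho,\sigma$ and $\ve\in(0,1)$,
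\begin{equation}\label{eq:refine}
\Dm{\sqrt\ve}{P}{\leq}(\rho\|\sigma)+\log\frac1\ve\leq\log\left(2^{D_H^{1-\ve}(\rho\|\sigma)}-1\right),
\end{equation}
with equality when $\rho=\sigma$.
\end{proposition}
\end{result}

\begin{proof}
We may assume that $\beta>0$, and we recall that $\beta\leq\ve<1$. Take $W$, $M$, and $\tau$ from the proof of Lemma~\ref{lem:resolvent} with $S=\frac{1-\beta}{\beta}\sigma+\eta\id$, where $\eta>0$. From $\Tr WS=1$ we get $w\coloneqq\Tr W\sigma<\frac{\beta}{1-\beta}$. Concavity of $x\mapsto\frac{x}{1+x}$, applied in an eigenbasis of $W$, gives $\Tr M\sigma\leq\frac{w}{1+w}<\beta$, and so $\Tr M\rho<\ve$ as before. Passing to a limit point as $\eta\to0$, we obtain a subnormalised state $\tau\leq\ve(\beta^{-1}-1)\sigma$ with $F(\rho,\tau)\geq1-\ve$. This is~\eqref{eq:refine}.

If $\rho=\sigma$, the right-hand side equals $\log\frac{1-\ve}{\ve}$. Any $\tau\leq\gamma\rho$ in the smoothing ball satisfies $1-\ve\leq F(\rho,\tau)\leq\gamma$, so the left-hand side is at least as large.
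\end{proof}

\end{document}
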